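# A SHORT PROOF OF THE YU–CHOW MINIMAX THEOREM FOR THE EMPIRICAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

A continuous distribution function $F$ is to be estimated under the Cramér–von Mises loss with weight $1/[F(1-F)]$. We give a short, self-contained proof of the theorem of Yu and Chow that the empirical distribution function is minimax in this problem, for every sample size and among all measurable estimators. The tools are Jensen's inequality, a diagonal subsequence and Fatou's lemma.

*Key words and phrases.* Minimaxity, empirical distribution function, Cramér–von Mises loss, invariant estimator, iterated limit.

## 1. Introduction.

This note gives an elementary proof of finite sample minimaxity in the following decision problem, which is due to Aggarwal (1955).

The observations $X_1,\dots,X_n$, $n\ge1$, are independent with a common distribution function $F\in\Theta$, where $\Theta$ is the set of continuous distribution functions with support in $(0,1)$. Their order statistic is $\vec Y=(Y_1,\dots,Y_n)$, and we put $Y_0=0$ and $Y_{n+1}=1$. An action is a nondecreasing function $a\colon(0,1)\to[0,1]$, and its loss is

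$$L(F,a)=\int \ell\big(F(t),a(t)\big)\,dF(t),\qquad\text{where}\quad \ell(p,u)=\frac{(p-u)^2}{p(1-p)}. \tag{1.1}$$

An estimator $d$ may be randomized. We assume only that it is jointly measurable in the sample, the argument $t$ and the randomizing variable. Its risk is denoted by $R(F,d)$.

The nonrandomized estimators that are invariant under increasing transformations and depend only on $\vec Y$ are the step functions

$$d_{\vec u}(\vec Y,t)=\sum_{k=0}^n u_k\,1(Y_k\le t<Y_{k+1}),\qquad 0\le u_0\le\dots\le u_n\le1. \tag{1.2}$$

The best of them is the empirical distribution function $\hat F$, for which $u_k=k/n$ [Aggarwal (1955)].

Dvoretzky, Kiefer and Wolfowitz (1956) showed that $\hat F$ is asymptotically minimax. The question for fixed $n$ [see Ferguson (1967), page 197] was answered by Yu and Chow (1991, Theorem 5). They deduced minimaxity from an approximation theorem (their Theorem 4): under a suitable $F$, a given estimator is close in probability to an invariant one. Their paper gives the details for $n=3$ and for estimators that are monotone in each observation. That argument uses the Baire category theorem, an inductive construction of intervals, a series of estimates of product measures, and two lemmas from Yu (1989) that control the unbounded weight. The general case is outlined, with the details left to technical reports.

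Other losses were treated by Yu (1992), Yu and Phadia (1992) and Jafari Jozani, Leblanc and Marchand (2014), among others. The last of these papers again takes the approximation theorem as its key lemma. We know of no earlier proof for general $n$ that avoids such an approximation.

The proof below needs no approximation theorem and no error estimates. From Yu and Chow it keeps the plan of comparing $d$ with an invariant estimator under distributions carried by finitely many intervals. The principle that a procedure becomes order invariant along a sufficiently sparse set goes back to Ramsey (1930). It was applied to algorithms by Moran, Snir and Manber (1985) [see also Gravin, Sun and Tang (2022)] and to groups of increasing transformations by Pestov (1998). We need only a weak form of it, Lemma 1, which is proved here in a few lines. That lemma is a standard device in the study of spreading models of Banach spaces [compare Brunel and Sucheston (1974) and Krivine and Maurey (1981)]. Our contribution is to apply it to averages of $d$ over boxes, which by convexity are enough to bound the risk from below.

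In Section 2 we state a lower bound for the maximum risk and derive minimaxity from it. The bound is proved in Section 3, by the following idea. Let $F$ give equal mass to $m$ intervals chosen from a fixed infinite sequence, and send the indices of these intervals to infinity one at a time, beginning with the last. In the limit, the average of $d(\vec Y,t)$ over a box depends only on the number of observations to the left of $t$. Section 4, which is not needed for minimaxity, shows that Lemma 1 also gives a short proof of the approximation theorem.

## 2. Minimaxity result.

Let $T$ have distribution function $F$ and be independent of the sample. Then $F(T)$ is uniform on $(0,1)$.

The function $\ell$ is nonnegative, continuous and *jointly convex* on $(0,1)\times[0,1]$. Indeed,

$$\ell(p,u)=\frac{(p-u)^2}{p}+\frac{(p-u)^2}{1-p},$$

and $x^2/y=\sup_\lambda(2\lambda x-\lambda^2y)$ is convex on $\{y>0\}$. In particular, averaging an estimator over its randomization and over the $n!$ orderings of the sample does not increase its risk. So it is enough to consider nonrandomized estimators $d=d(\vec Y,t)$, for which

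$$R(F,d)=E\,\ell\big(F(T),d(\vec Y,T)\big). \tag{2.1}$$

For $\vec u=(u_0,\dots,u_n)\in[0,1]^{n+1}$, define

$$r(\vec u)=\sum_{k=0}^n\binom nk\int_0^1 p^k(1-p)^{n-k}\,\ell(p,u_k)\,dp\ \in[0,\infty]. \tag{2.2}$$

Given $F(T)=p$, the number of observations not exceeding $T$ is binomial $(n,p)$. Hence the estimator (1.2) has constant risk $r(\vec u)$. The next theorem is proved in Section 3.

**THEOREM 1.** *Let $n\ge1$ and let the loss be (1.1). For every estimator $d$ there is a $\vec u\in[0,1]^{n+1}$ such that $\sup_{F\in\Theta}R(F,d)\ge r(\vec u)$.*

Minimaxity now follows from the classical computation of the best invariant estimator.

**THEOREM 2** [Yu and Chow (1991)]. *For every $n\ge1$, the empirical distribution function is minimax over $\Theta$ under the loss (1.1). More precisely, $R(F,\hat F)=1/n$ for all $F\in\Theta$, and every estimator $d$, randomized or not, satisfies $\sup_{F\in\Theta}R(F,d)\ge1/n$.*

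PROOF. Since $E(\hat F(t)-F(t))^2=F(t)(1-F(t))/n$, we have

$$r(0,1/n,\dots,1)=R(F,\hat F)=1/n.$$

By Theorem 1, it remains to check that $u_k=k/n$ minimizes the $k$th integral in (2.2), which is

$$\int_0^1(p-u_k)^2\,p^{k-1}(1-p)^{n-k-1}\,dp.$$

For $0<k<n$ the minimizer is the mean $k/n$ of the beta $(k,n-k)$ distribution. For $k=0$ the integral is infinite unless $u_0=0$, and for $k=n$ it is infinite unless $u_n=1$. □

## 3. Proof of Theorem 1.

For $m>n$, let $\mathcal I_m$ be the set of integer vectors $\vec i=(i_0,\dots,i_n)$ with $1\le i_0<\dots<i_n\le m$. Given positive integers $c_1<\dots<c_m$, write $c_{\vec i}=(c_{i_0},\dots,c_{i_n})$.

**LEMMA 1.** *Let $D(b_0,\dots,b_n)\in[0,1]^{n+1}$ be defined for all positive integers $b_0<\dots<b_n$. Then there are an infinite set $S$ of positive integers and a $\vec u\in[0,1]^{n+1}$ such that*

$$\lim_{c_1}\cdots\lim_{c_m}D(c_{\vec i})=\vec u\qquad\text{for all } m>n \text{ and all } \vec i\in\mathcal I_m. \tag{3.1}$$

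*Here each variable tends to infinity through $S$, with $c_m$ first and $c_1$ last, and all the intermediate limits exist.*

PROOF. There are only countably many tuples $(b_0,\dots,b_{n-1})$. By compactness of $[0,1]^{n+1}$ and the diagonal argument, there is an infinite set along which $\lim_{b_n}D(b_0,\dots,b_n)$ exists for all of them. This limit is an array with one variable fewer. Apply the same argument to it inside the set already chosen; passing to an infinite subset does not change the earlier limits. After $n+1$ such steps we have a set $S$ along which

$$\vec u=\lim_{b_0}\cdots\lim_{b_n}D(b_0,\dots,b_n)$$

exists. In (3.1), a limit in a variable that does not occur in $c_{\vec i}$ has no effect. The remaining limits are those that define $\vec u$, taken in the same order. □

We now attach an array to the estimator $d$. Let $\Delta=\{\vec z\colon 0<z_0<\dots<z_n<1\}$. For $\vec z\in\Delta$ and $0\le k\le n$, put

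$$g_k(\vec z)=d\big((z_0,\dots,z_{k-1},z_{k+1},\dots,z_n),\,z_k\big). \tag{3.2}$$

Thus $g_k(\vec z)$ is the estimate at $z_k$ when the other $n$ coordinates form the sample. Fix the intervals $J_c=(1-2^{-c},\,1-2^{-c-1})$, $c=1,2,\dots$, which are disjoint and run from left to right. For $b_0<\dots<b_n$, define

$$D_k(b_0,\dots,b_n)=\text{the average of } g_k \text{ over } J_{b_0}\times\dots\times J_{b_n}. \tag{3.3}$$

PROOF OF THEOREM 1. Let $M=\sup_{F\in\Theta}R(F,d)$. Take $S$ and $\vec u$ from Lemma 1, applied to $D=(D_0,\dots,D_n)$.

(A) *Jensen's inequality.* Fix $m>n$ and $c_1<\dots<c_m$. Let $F\in\Theta$ spread mass $1/m$ uniformly over each of $J_{c_1},\dots,J_{c_m}$. For $\vec i\in\mathcal I_m$ and $0\le k\le n$, let $B(\vec i,k)$ be the event that each of $J_{c_{i_0}},\dots,J_{c_{i_n}}$ contains exactly one of $X_1,\dots,X_n,T$ and that $T\in J_{c_{i_k}}$. These events are disjoint, and each has probability $n!/m^{n+1}$.

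Let $\vec Z=(Z_0,\dots,Z_n)$ list $X_1,\dots,X_n,T$ in increasing order. Given $B(\vec i,k)$, the vector $\vec Z$ is uniform on $J_{c_{i_0}}\times\dots\times J_{c_{i_n}}$, and $T=Z_k$. So $d(\vec Y,T)=g_k(\vec Z)$ has conditional mean $D_k(c_{\vec i})$, while $F(T)$ has conditional mean $(i_k-\frac12)/m$. In (2.1), apply Jensen's inequality on each of these events and use $\ell\ge0$ elsewhere. This gives

$$M\ \ge\ \frac{n!}{m^{n+1}}\sum_{\vec i\in\mathcal I_m}\sum_{k=0}^n\ell\Big(\frac{i_k-1/2}{m},\,D_k(c_{\vec i})\Big). \tag{3.4}$$

(B) *The iterated limit.* Inequality (3.4) holds for all $c_1<\dots<c_m$, and its right side is a continuous function of the finitely many numbers $D_k(c_{\vec i})\in[0,1]$. Let $c_m,\dots,c_1$ tend to infinity through $S$, in this order. By (3.1),

$$M\ \ge\ \frac{n!}{m^{n+1}}\sum_{\vec i\in\mathcal I_m}\sum_{k=0}^n\ell\Big(\frac{i_k-1/2}{m},\,u_k\Big). \tag{3.5}$$

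Note that $\vec u$ does not depend on $m$.

(C) *Fatou's lemma.* The right side of (3.5) is a Riemann sum. It equals $n!\int_\Delta f_m$, where $f_m$ is the inner sum of (3.5) on the cube $\prod_{j=0}^n\big((i_j-1)/m,\,i_j/m\big]$, $\vec i\in\mathcal I_m$, and is zero off these cubes. A point $\vec z\in\Delta$ has distinct coordinates, so it lies in one of the cubes for all large $m$. Hence $f_m(\vec z)\to\sum_k\ell(z_k,u_k)$ as $m\to\infty$. Since $f_m\ge0$, Fatou's lemma gives

$$M\ \ge\ n!\sum_{k=0}^n\int_\Delta\ell(z_k,u_k)\,d\vec z\ =\ r(\vec u).$$

The equality holds because the section $\{z_k=p\}$ of $\Delta$ has volume $p^k(1-p)^{n-k}/[k!\,(n-k)!]$. □

The proof of Theorem 2 is now complete.

## 4. Approximation result.

Since the approximation theorem is used in work on other losses, we derive it as well. The following statement contains Theorem 4 of Yu and Chow (1991).

**THEOREM 3.** *Let $n\ge1$ and let $d=d(\vec Y,t)$ be a nonrandomized estimator. There is an invariant estimator $d_{\vec u}$ of the form (1.2) with the following property. For all $\varepsilon,\delta>0$, some $F\in\Theta$ that is uniform on a finite union of intervals satisfies*

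$$P_F\big(|d(\vec Y,T)-d_{\vec u}(\vec Y,T)|\ge\varepsilon\big)\le\delta. \tag{4.1}$$

We use Lebesgue's differentiation theorem: if $g$ is bounded and measurable on $\Delta$, then for almost every $\vec z\in\Delta$ the average of $|g-g(\vec z)|$ over the cube with center $\vec z$ and side $2\rho$ tends to $0$ with $\rho$. Such a $\vec z$ is called a Lebesgue point of $g$. The outline in Section 4 of Yu and Chow (1991) relies on the same fact, in the form of approximate continuity.

PROOF OF THEOREM 3. Let $g=(g_0,\dots,g_n)$ be as in (3.2). Draw $\xi_c$ uniformly from $J_c$, independently for $c=1,2,\dots$. Each of the countably many vectors $(\xi_{b_0},\dots,\xi_{b_n})$, $b_0<\dots<b_n$, has a density. So we can fix an outcome for which all of them are Lebesgue points of $g$. Take $\vec u$ from Lemma 1, applied this time to

$$D(b_0,\dots,b_n)=g(\xi_{b_0},\dots,\xi_{b_n}).$$

We first check that $u_k\le u_{k+1}$ for $0\le k<n$. Given $z_0<\dots<z_{n+1}$ in $(0,1)$, take as the sample all these points except $z_k$ and $z_{k+2}$. Since $d$ is nondecreasing in $t$,

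$$g_k\big((z_j)_{j\ne k+2}\big)\le g_{k+1}\big((z_j)_{j\ne k}\big).$$

Put $z_j=\xi_{c_{j+1}}$ and apply (3.1) with $m=n+2$. This gives $u_k\le u_{k+1}$.

Now choose $m>n$ with $\binom{n+1}{2}/m<\delta$. By (3.1), the iterated limit of $\max_{\vec i,k}|D_k(c_{\vec i})-u_k|$ is $0$. Hence we can fix $c_1<\dots<c_m$ for which this maximum is less than $\varepsilon/2$. Let $F$ be uniform on the union of the intervals $(\xi_{c_i}-\rho,\,\xi_{c_i}+\rho)$, $1\le i\le m$, where $\rho$ is so small that the $i$th interval lies in $J_{c_i}$.

The probability that two of $X_1,\dots,X_n,T$ fall in the same interval is at most $\binom{n+1}{2}/m<\delta$. Otherwise one of the finitely many events $B(\vec i,k)$ occurs. Given that event, $d_{\vec u}(\vec Y,T)=u_k$ and $d(\vec Y,T)=g_k(\vec Z)$, where $\vec Z$ is uniform on the cube of side $2\rho$ centered at the Lebesgue point $(\xi_{c_{i_0}},\dots,\xi_{c_{i_n}})$. By Markov's inequality, the conditional probability that $|g_k(\vec Z)-D_k(c_{\vec i})|\ge\varepsilon/2$ tends to $0$ with $\rho$. Therefore (4.1) holds for all small $\rho$. □
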